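\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{mechanism}{Mechanism}
\newtheorem*{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Bayesian Mechanisms for Convex Network Sharing: An Efficiency Guarantee Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When agents who share a network privately know their utilities and constraints, a voluntary and self-financing mechanism must in general give up part of the gain from sharing. Recent work shows that half of the gain can be kept in two-sided markets with additive values and costs. Network utility maximization (NUM) lies outside that model: utilities are nonlinear, resources are complementary, and one trade may need many agents. We prove a guarantee for convex decomposable NUM problems with $N$ system constraints. We assume independent types from known finite distributions, monitorable influences, and feasibility of idleness. Some Bayesian incentive compatible, interim individually rational and exactly budget-balanced mechanism then obtains a fraction $e^{-O(N\log 2N)}$ of the optimal expected gain. The fraction does not depend on the number of agents, their sizes, their utilities, their private constraints or the distributions. No guarantee can exceed $(N+1)e^{-N}$, so the exponent is tight up to a logarithmic factor. The proof builds on the Markov chain duality of Bergemann, Cai, Wang, Wu and Xu. Its main new step lets large agents serve many small ones at almost no incentive cost. The mechanism comes from a finite linear program, and we do not claim that it can be computed efficiently.
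\end{abstract}

\section{Introduction}

\subsection{Motivations}

In a shared network, agents supply and consume divisible resources such as bandwidth, processors and memory. Zhang and Huang \cite{ZH} pointed out that the designer of such a system lacks more than the agents' utilities. It also does not know their capacities, or how much of each resource their actions require. They formulated the decomposable NUM (DeNUM) Problem and asked for one mechanism framework that handles both kinds of private information.

Their DeNUM Mechanism is efficient and budget balanced at a generalized Nash equilibrium, which agents reach by following an algorithm. An agent can still profit by following that algorithm with a false capacity (Section~\ref{sec:example}). Their second mechanism uses Vickrey--Clarke--Groves (VCG) taxes and may need a subsidy. Some compromise is unavoidable: by the Myerson--Satterthwaite theorem \cite{MS}, truthfulness, voluntary participation and budget balance can rule out full efficiency with one provider and one user.

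It remains to determine how large the loss must be. For two-sided markets with additive values and costs, it is at most one half \cite{BCWWX}. A DeNUM Problem is neither two-sided nor additive. An agent may sell one resource and buy another, need several resources in fixed proportions, or depend on thousands of smaller suppliers.

\begin{question}
What share of the gain from network sharing can a truthful, voluntary and self-financing mechanism guarantee when utilities and constraints are private? Does that share vanish as the number of agents grows?
\end{question}

\subsection{Solution Approach and Contributions}

We write the design problem as a linear program and bound its dual from below. Following \cite{BCWWX}, we read a dual solution as a Markov chain on each agent's types, which turns her utility into a \emph{virtual} utility. The proof for additive markets deletes most trades and keeps a proportional share of the virtual utility. That step fails here, because virtual utilities need not be concave. We replace it with an allocation in which an agent keeps the small trades made by her earlier types along the chain.

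Under the assumptions of Section~\ref{sec:model}, chiefly convexity and independent finite types with a known prior, our contributions are as follows.
\begin{itemize}
\item \emph{A guarantee for any number of agents:} With $N$ system constraints, a Bayesian incentive compatible, interim individually rational and strongly budget-balanced mechanism obtains a fraction $(CN\ln 2N)^{-(N+2)}$ of the optimal expected gain, for an absolute constant $C$ (Theorem~\ref{thm:main}). We know of no earlier bound of this generality, even for $N=1$.
\item \emph{Private constraints:} Feasible sets and influence functions may be private, and may be arbitrarily correlated with their owner's utility. Every realized allocation satisfies the system constraints and the reported local constraints.
\item \emph{A nearly tight exponent:} Exponential decay in $N$ is necessary. Without convexity, no positive guarantee holds even for $N=1$ (Proposition~\ref{prop:upper}).
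\end{itemize}

\begin{table}[h]
\centering
\caption{Bayesian Guarantees with Individual Rationality and Budget Balance}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Agents & Utilities & Fraction of the optimal gain\\ \hline
\cite{LQRW} & One buyer, one seller & One parameter & $1/2$\\
\cite{BLWZ} & Two-sided matching market & One parameter & $1/2$\\
\cite{BCWWX} & Two-sided market & Additive over trades & $1/2$\\ \hline
This paper & Any roles, $N$ system constraints & Concave, private convex constraints & $e^{-O(N\log 2N)}$\\ \hline
\end{tabular}
\end{table}

Sections~\ref{sec:lit} and \ref{sec:example} give the background, and Section~\ref{sec:model} gives the model. Section~\ref{sec:mech} presents the mechanism and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:app} treats an application and Section~\ref{sec:end} concludes. The Appendix contains the remaining proofs.

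\section{Literature Review}\label{sec:lit}

\subsection{Mechanism Design for Network Sharing}
Zhang and Huang \cite{ZH} survey Nash and VCG mechanisms for NUM. We use their model and their device of assigning budgets while leaving actions to the agents. Yenmez \cite{Yen} determines the subsidy needed for efficient dominant-strategy trade in buyer--seller matching networks. Truthful double auctions without a deficit approach efficiency when there are many small traders \cite{McA,SHA}. We place no restriction on the agents' sizes.

\subsection{Gains from Trade under Bayesian Incentives}
Deng, Mao, Sivan and Wang \cite{DMSW} proved the first constant guarantee for bilateral trade. The tight factor $1/2$ was then established in the settings of Table~\ref{tab}. The closest work is that of Bergemann, Cai, Wang, Wu and Xu \cite{BCWWX}, who allow correlated coordinates within a type and any public downward-closed family of buyer--seller trades. They also review guarantees for non-additive buyers facing one additive seller, which require independence across items. Their bound does not depend on the number of items, so our theorem does not subsume theirs.

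\subsection{Tools from Earlier Work}
Dual flows come from \cite{CDW,BCWZ}. The Markov chain of a dual solution, its density bound, and the recovery of true values at a random time are due to \cite{BCWWX}. Lemmas~\ref{lem:dual} and \ref{lem:start}(b) adapt them to discrete time. Lemma~\ref{lem:geo} uses conformal decomposition \cite{Roc} and sampling weights of the kind used in $\ell_1$ regression \cite{DDHKM}. The main new argument is Lemma~\ref{lem:small}.

\section{An Example of a Profitable Misreport}\label{sec:example}

\begin{example}
A user has utility $x-x^2/2$ for throughput $x$. A provider has cost $x^2/8$ and a private capacity of $1$. The DeNUM Mechanism settles at the competitive outcome, with $x=4/5$, price $1/5$ and provider profit $2/25$. If the provider acts throughout as though her capacity were $1/2$, it settles at $x=1/2$ and price $1/2$. Her profit rises to $7/32$, and the network utility falls from $2/5$ to $11/32$.
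\end{example}

Monitoring does not expose her, since she delivers everything she promises. We therefore require that no agent gain by imitating another type.

\section{The Network Utility Maximization Problem}\label{sec:model}

\subsection{System Model}
There are $I\ge2$ risk-neutral agents with payoffs quasi-linear in money. Agent $i$ takes an action $x_i\in\mathcal X_i\subseteq\mathbb R^{L_i}$ and has utility $U_i(x_i)$. There are $N\geq1$ system constraints
\[
\sum_i h_{i,n}(x_i)\trianglelefteq_n c_n,\qquad n=1,\dots,N,
\]
where each $\trianglelefteq_n$ is $\le$ or $=$, and $c_n$ is public. The \emph{type} $\theta_i$ consists of $U_i$, $\mathcal X_i$ and the influence functions $h_{i,n}$. Let $\mathcal C=\{z\in\mathbb R^N: z_n\trianglelefteq_n c_n\text{ for all }n\}$.

\begin{assumption}[Convexity]\label{as:first}
Each $\mathcal X_i$ is compact and convex. Each $U_i$ is continuous and concave. Each $h_{i,n}$ is continuous and convex, and it is affine if $\trianglelefteq_n$ is $=$.
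\end{assumption}

\begin{assumption}[Feasibility of Idleness]
We have $0\in\mathcal X_i$, $h_{i,n}(0)=0$ and $0\in\mathcal C$.
\end{assumption}

\begin{assumption}[Monitoring and Exclusion]
The designer can give agent $i$ a \emph{budget} $y_i\in\mathbb R^N$ and enforce $h_{i,n}(x_i)\trianglelefteq_n y_{i,n}$ for all $n$. An agent who cannot meet her budget has payoff $-\infty$. An agent who stays out has budget $0$.
\end{assumption}

\begin{assumption}[Information]\label{as:last}
Types are private and independent. Type $\theta_i$ has a commonly known distribution $f_i$ with finite support $\Theta_i$.
\end{assumption}

The first three assumptions follow \cite{ZH}. The prior in the fourth is additional.

\subsection{Problem Formulation}
Let $v_i(\theta_i,y_i)$ be the largest utility that type $\theta_i$ can attain within budget $y_i$, minus the largest within budget $0$. It is $-\infty$ if she cannot meet $y_i$. This function is concave in $y_i$ and vanishes at $0$. Hence
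\begin{equation}\label{eq:conc}
v_i\Big(\theta_i,\sum_a w_a y^a\Big)\ge\sum_a w_a v_i(\theta_i,y^a)
\qquad\text{if } w_a>0\text{ and }\sum_a w_a\le1 .
\end{equation}
An \emph{allocation} is a list $y=(y_i)$ with $\sum_i y_i\in\mathcal C$. It is \emph{admissible} at the profile $\theta$ if every $v_i(\theta_i,y_i)$ is finite.

For a set $A$ of agents with types $\theta_A$, let $W(\theta_A)$ be the maximum of $\sum_{i\in A}v_i(\theta_i,y_i)$ over allocations that vanish outside $A$. The maximum is attained because the action sets are compact. Fix a maximizer $Y(\theta_A)$. For a full profile, $W(\theta)$ is the optimal network utility minus the utility that the agents obtain alone. Our benchmark is the first-best gain $\FB=\E\,W(\theta)$.

\subsection{Desirable Mechanism Properties}
A mechanism maps each reported profile to taxes $\Pi_i$ and a lottery over allocations admissible at that profile. Its \emph{gain} is $\E\sum_i v_i(\theta_i,y_i)$ under truthful reports. We seek the following properties.
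\begin{itemize}
\item (E1) \emph{Approximate efficiency:} The gain is a guaranteed fraction of $\FB$.
\item (E2) \emph{Interim individual rationality:} Every truthful type has a nonnegative expected payoff $v_i-\Pi_i$.
\item (E3) \emph{Strong budget balance:} The taxes sum to zero at every reported profile.
\item (E4) \emph{Bayesian incentive compatibility:} If the others are truthful, no type raises her expected payoff by reporting another type.
\end{itemize}

\subsection{Conditions and Impossibility Results}
Neither the dependence on $N$ nor convexity can be removed.

\begin{proposition}\label{prop:upper}
(a) For every $N\ge1$ and $\varepsilon>0$, there is an instance satisfying Assumptions~\ref{as:first}--\ref{as:last} with $\FB>0$ in which every mechanism with (E2)--(E4) has gain at most $((N+1)e^{-N}+\varepsilon)\FB$.

(b) If one agent's action set may be nonconvex, the best attainable fraction can be arbitrarily small with one system constraint.
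\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

The instance is a public project problem in the spirit of \cite{MP}. For $N=1$ it gives the bound $2/e$ of \cite{BM}.

\section{The Bayesian Sharing Mechanism}\label{sec:mech}

\subsection{Decomposition of an Optimal Allocation}
Fix $\theta_A$ and write $Y_j=Y_j(\theta_A)$. Give the designer the index $0$ and the vector $Y_0=-\sum_{j\in A}Y_j$. Call a nonnegative vector $w=(w_j)_{j\in A\cup\{0\}}$ \emph{balanced} if $\sum_j w_jY_j=0$. The budgets $(w_jY_j)_{j\in A}$ then sum to $w_0$ times the point $-Y_0\in\mathcal C$.

\begin{lemma}\label{lem:geo}
(a) Every balanced $w$ satisfies $\sum_{j\in A}w_jv_j(\theta_j,Y_j)\ge0$.

(b) We have $\sum_{i\in A}[W(\theta_A)-W(\theta_{A\setminus i})]\le(N+1)W(\theta_A)$. If $A'$ keeps each member of $A$ independently with probability $\rho$, then $\E\,W(\theta_{A'})\ge\rho^{N+1}W(\theta_A)$.

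(c) There are \emph{sizes} $s_i\ge0$ with $\sum_{i\in A}s_i\le N$ and the following property. For each $i\in A$ there is a finitely supported random balanced vector $w^i$ with $w^i_i=1$, with at most $N$ other nonzero entries, and with $\E\,w^i_j\le2s_i$ for all $j\ne i$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:geo}.\end{IEEEproof}

Fix these objects for every $\theta_A$. For $R\subseteq A\setminus\{i\}$, let $m_i(R)$ be the probability that $w^i$ is supported in $R\cup\{0,i\}$. If $m_i(R)>0$, let $w^{i,R}$ be the mean of $w^i$ conditional on that event. It is balanced, and
\begin{equation}\label{eq:side}
w^{i,R}_i=1,\qquad w^{i,R}_j\le 2s_i/m_i(R)\quad(j\ne i).
\end{equation}
We call the budgets $(w^{i,R}_jY_j)_{j\in A}$ a \emph{side trade}. It gives agent $i$ her whole optimal budget and involves no other agent outside $R$.

\subsection{Formal Mechanism Design}
Let $\mathcal O$ consist of the allocations $Y(\theta_A)$, together with all sums of at most $I$ side trades that are allocations and are admissible at some profile. This set is finite and contains $0$. For types of agent $i$, write $\theta_i\succeq\theta_i'$ if $\theta_i$ can meet every budget $y_i$, $y\in\mathcal O$, that $\theta_i'$ can meet. This relation is transitive.

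The variables of our linear program are interim taxes $\pi_i(\theta_i)$ and, for each profile, a lottery over the admissible members of $\mathcal O$. Let $V_i(\theta_i,\theta_i')$ be the expectation of $v_i(\theta_i,y_i)$ when agent $i$ reports $\theta_i'$ and the others are truthful. The program is
\begin{equation}\label{eq:lp}
\begin{aligned}
\OPT=\max\ \ &\sum_i\E\,V_i(\theta_i,\theta_i)\\
\text{s.t.}\ \ &V_i(\theta_i,\theta_i)-\pi_i(\theta_i)\ge V_i(\theta_i,\theta_i')-\pi_i(\theta_i')\quad\text{for }\theta_i\succeq\theta_i',\\
&V_i(\theta_i,\theta_i)-\pi_i(\theta_i)\ge0,\qquad \sum_i\E\,\pi_i(\theta_i)\ge0 .
\end{aligned}
\end{equation}
It is feasible and bounded. If $\FB=0$, no trade is optimal, so assume $\FB>0$.

\begin{mechanism}\label{mech}
Run an optimal solution of \eqref{eq:lp}, except that each of the following rules is used with a small positive probability.
\begin{itemize}
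\item \emph{Revenue rule:} If $W(\theta)=\max_{\theta'}W(\theta')$, choose $Y(\theta)$ and charge each agent her reported value. Otherwise do not trade.
\item \emph{Testing rule:} Choose an admissible $y\in\mathcal O$ with probability proportional to $\exp\sum_jv_j(\theta_j,y_j)$. Pay each agent the others' expected reported value plus the entropy of this lottery, as in \cite{HK}.
\end{itemize}
Let $\bar\pi_i$ be the interim taxes of this mixture. Replace its taxes, as in \cite{AGV}, by
\begin{equation}\label{eq:tax}
\Pi_i(\theta)=\bar\pi_i(\theta_i)-\frac1{I-1}\sum_{j\ne i}\big(\bar\pi_j(\theta_j)-\E\bar\pi_j\big)-\frac1I\sum_j\E\bar\pi_j .
\end{equation}
\end{mechanism}

The testing rule deters overstated capabilities, and the revenue rule pays for it.

\begin{lemma}\label{lem:mix}
For every $\varepsilon>0$, the two probabilities can be chosen so that Mechanism~\ref{mech} satisfies (E2)--(E4) and has gain at least $\OPT-\varepsilon$.
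\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:mix}.\end{IEEEproof}

\begin{theorem}[Approximate Efficiency]\label{thm:main}
There is an absolute constant $C$ such that, for every instance satisfying Assumptions~\ref{as:first}--\ref{as:last}, some mechanism satisfies (E2)--(E4) and has gain at least
\[
(CN\ln2N)^{-(N+2)}\,\FB .
\]
\end{theorem}

\section{Efficiency Analysis}\label{sec:analysis}

\subsection{Virtual Utilities}
We use the dual of \eqref{eq:lp} only through the next lemma. Distributions are row vectors, compared entrywise.

\begin{lemma}\label{lem:dual}
There are $q\in(0,1]$ and stochastic matrices $P_i$ on $\Theta_i$ with the following properties, where $\beta=(2+q)/4\in(\frac12,\frac34]$ and $\Phi=q\cdot\OPT$.

(a) We have $\beta f_iP_i\le f_i$, and $P_i(\theta_i,\theta_i')>0$ only if $\theta_i'\succeq\theta_i$.

(b) For budgets in $\mathcal O$ that $\theta_i$ can meet, define the \emph{virtual utility}
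\[
\psi_i(\theta_i,y_i)=2v_i(\theta_i,y_i)-\sum_{\theta_i'}P_i(\theta_i,\theta_i')\,v_i(\theta_i',y_i),
\]
and put $\psi_i(\bot,0)=0$. Let $z_i\in\Theta_i\cup\{\bot\}$ be independent random \emph{states} with $\Pr[z_i=\theta_i]\le f_i(\theta_i)/2$ for all $\theta_i$. Let $y\in\mathcal O$ be random and arbitrarily correlated with them. Suppose that $y_i=0$ if $z_i=\bot$, and that $z_i$ can meet $y_i$ otherwise. Then
\begin{equation}\label{eq:dom}
\E\sum_i\psi_i(z_i,y_i)\le\Phi .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:dual}.\end{IEEEproof}

Set $t_0=\lceil C_0N\ln2N\rceil$ for a large absolute constant $C_0$, and $\rho=1/(2t_0)$. In the \emph{reference experiment}, a set $A$ contains each agent independently with probability $\rho$, and $\theta_A$ is drawn from the prior. Write $Y=Y(\theta_A)$. Each $i\in A$ runs an independent chain $\theta_i=\theta_i^0,\theta_i^1,\dots$ with matrix $P_i$. Define
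\[
d_i^t=v_i(\theta_i^t,Y_i)-v_i(\theta_i,Y_i),\qquad
F_i^t=\E[\,2d_i^t-d_i^{t+1}\mid A,\theta_A\,].
\]
Thus $F_i^t$ is the expected excess of $\psi_i(\theta_i^t,Y_i)$ over $v_i(\theta_i,Y_i)$. Also define
\[
G=\E\,W(\theta_A),\qquad H(t)=2^{-t}\,\E\sum_{i\in A}d_i^t,\qquad
\Gamma=-\inf_{t\ge0}H(t),\qquad\Lambda=2(N+1)G+\Gamma .
\]
The $d_i^t$ take finitely many values, all finite. Hence $H(0)=0$, $H(t)\to0$ and $0\le\Gamma<\infty$. Moreover,
\begin{equation}\label{eq:step}
H(t)-H(t+1)=2^{-t-1}\,\E\sum_{i\in A}F_i^t .
\end{equation}

\begin{lemma}\label{lem:start}
(a) For all $t\ge0$, $\E\sum_{i\in A}|d_i^t|\le2^t\Lambda$.

(b) For $1\le r\le t_0$, $H(r)\ge(1-2^{-r})(G-\Phi)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:start}.\end{IEEEproof}

\subsection{Key Ideas}
If $\OPT$ is much smaller than $G$, Lemma~\ref{lem:start} makes $H(t_0)$ comparable to $G$. We show that $H$ then falls too slowly to reach its limit $0$.

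To bound \eqref{eq:step} through \eqref{eq:dom}, we can place only about a $\beta^t$ fraction of the agents at step $t$ of their chains. Other agents must trade with them. A large provider facing many small users then receives a tiny fraction of her optimal budget. Since $\psi_i$ is a difference of concave functions, its value there may be negative and far from tiny.

We therefore give the provider a history of types leading to her current type, and let her keep the side trades made by all of them. Her budget then consists of her predecessor's budget and a few small trades that suit her. By concavity she gains almost nothing from having her predecessor's budget instead. This controls the negative term in $\psi_i$.

\subsection{Large and Small Agents}
For $t\ge t_0$, set
\begin{equation}\label{eq:par}
\alpha=\frac1{12N},\quad\delta=t^{-2},\quad M=t^3,\quad
\zeta=\frac14\Big(\frac\alpha M\Big)^N,\quad\eta=\frac{\beta^t}\zeta,\quad\nu_t=\frac{2N\eta}\zeta .
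\end{equation}
For large $C_0$ we have $(12Nt^3)^{2N}\le(7/6)^t$, and so $\nu_t\le32N(7/8)^t$. We can therefore fix $C_0$, independently of the instance and of $N$, so that
\begin{equation}\label{eq:t0}
e^{-t_0}\le\alpha,\qquad\sum_{t\ge t_0}\frac{96N}{t^2}\le\frac1{16},\qquad
\sum_{t\ge t_0}387N\nu_t\le\frac1{32(N+1)} .
\end{equation}
In particular $\beta^t\le\eta\le\nu_t/2$ and $\nu_t\le1/8$. Call $i\in A$ \emph{small} at step $t$ if $s_i(\theta_A)\le\zeta/8$, and \emph{large} otherwise.

\begin{lemma}\label{lem:large}
For $t\ge t_0$, $\ \beta^t\,\E\sum_{i\ \mathrm{large}}F_i^t\le\Phi+6\nu_t(2\beta)^t\Lambda$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:large}.\end{IEEEproof}

\begin{lemma}\label{lem:small}
For $t\ge t_0$, $\ \beta^t\,\E\sum_{i\ \mathrm{small}}F_i^t\le48N\,(\Phi+4G/t^2+16\nu_t\Lambda)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:small}.\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
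We claim that $G\le400N\cdot\OPT$. This is clear if $\Phi\ge G/2$, since $\OPT\ge\Phi$. Otherwise, Lemma~\ref{lem:start}(b) gives $H(r)\ge0$ for $r\le t_0$ and $H(t_0)\ge G/4$. Since $H(t)\to0$, it follows that $\inf_{t\ge t_0}H(t)=-\Gamma$.

For $t\ge t_0$, \eqref{eq:step} and Lemmas~\ref{lem:large} and \ref{lem:small} give
\[
H(t)-H(t+1)\le25N(2\beta)^{-t}\Phi+\frac{96N}{t^2}G+387N\nu_t\Lambda .
\]
Sum these inequalities, using \eqref{eq:t0} and $\sum_{t\ge1}(2\beta)^{-t}=2/q$. We obtain
\[
\frac G4+\Gamma\le50N\cdot\OPT+\frac G{16}+\frac{\Lambda}{32(N+1)}
\le50N\cdot\OPT+\frac G8+\Gamma ,
\]
which proves the claim. By Lemma~\ref{lem:geo}(b), $G\ge\rho^{N+1}\FB$. Lemma~\ref{lem:mix} with $\varepsilon=\OPT/2$ now yields a gain of at least
\[
\frac{\FB}{800N(2t_0)^{N+1}} .
\]
This is the stated bound for a suitable absolute constant $C$. \hfill$\blacksquare$

\section{Application: Fog Computing}\label{sec:app}
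Consider the processor and memory example of \cite{ZH} with any number of data centers and tenants. Each data center privately knows its capacities and convex costs. Each tenant privately knows her concave utility for divisible jobs, her demand limits, and the processor and memory requirements of each job. Capacities are local constraints, so only $N=2$ constraints couple the agents.

Under Assumptions~\ref{as:first}--\ref{as:last}, Theorem~\ref{thm:main} guarantees an absolute constant fraction of the gain. This holds although the resources are complements and one data center may dominate the market. We have not optimized the constant, and the proof gives a very small one.

\section{Conclusions}\label{sec:end}
For convex network sharing with monitorable influences and independent finite types, the worst-case cost of incentives is governed by the number of system constraints. The best guaranteed fraction lies between $e^{-O(N\log2N)}$ and $(N+1)e^{-N}$, uniformly over the number of agents. It remains open whether the logarithm in the exponent is needed, and whether a polynomial-time or distributed mechanism can attain such a guarantee.

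\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
Take $k=N+1$ agents with $\mathcal X_i=[0,1]$ and constraints $x_n-x_k=0$ for $n\le N$. All agents then act at a common level $x$. Fix positive integers $r,L,K$ and let $p=r/(r+1)$. Agent $i$ has utility $(\xi_i-K/k)x_i$, where $\xi_i\in\{0,\dots,L\}$ and $\Pr[\xi_i\ge m]=p^m$ for $m\le L$. With $S=\sum_i\xi_i$, we have $\FB=\E(S-K)^+$.

Let $\bar x_i(m)$ and $u_i(m)$ be the interim level and payoff of type $m$. Properties (E2) and (E4) give $u_i(0)\ge0$ and $u_i(m+1)\ge u_i(m)+\bar x_i(m)$. Hence
\[
\E u_i\ge\sum_{m<L}p^{m+1}\bar x_i(m)\ge r(\E x-p^L).
\]
By (E3), the gain $g=\E[x(S-K)]$ is at least $kr(\E x-p^L)$. Therefore
\[
g=kg-Ng\le k\,\E(S-K-Nr)^++Nkrp^L .
\]
As $L\to\infty$, the last term vanishes and $S$ becomes negative binomial. For that law, $\Pr[S=m+1]/\Pr[S=m]\to p$ as $m\to\infty$. So $\E(S-K-Nr)^+/\E(S-K)^+\to p^{Nr}$ as $K\to\infty$. Finally $p^r\to1/e$ as $r\to\infty$, which proves (a).

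For (b), take $\mathcal X_k=\{0,1\}$ and the single constraint $\sum_{i<k}x_i-(k-1)x_k=0$. It again forces a common level. The same argument gives the bound $ke^{-(k-1)}+\varepsilon$ for every $k$.

\subsection{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
(a) For small $\varepsilon>0$, the budgets $(1-\varepsilon w_j)Y_j$ form an allocation. By \eqref{eq:conc}, its value is at least $W(\theta_A)-\varepsilon\sum_{j\in A}w_jv_j(\theta_j,Y_j)$. Optimality of $Y$ gives the claim.

(b) The balanced vectors form a pointed polyhedral cone whose extreme rays have at most $N+1$ nonzero entries. Write the all-ones vector as a sum of vectors on these rays. Give each summand $w$ the value $\sum_{j\in A}w_jv_j(\theta_j,Y_j)$. These values are nonnegative and add up to $W(\theta_A)$.

By \eqref{eq:conc}, $W(\theta_{A'})$ is at least the total value of the summands supported in $A'\cup\{0\}$. A summand is lost for at most $N+1$ of the sets $A\setminus\{i\}$. It survives in the random set with probability at least $\rho^{N+1}$. Both claims follow.

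(c) On the span of the $Y_j$, the formula $\|p\|=\sum_{j\in A\cup\{0\}}|p\cdot Y_j|$ defines a norm. By Auerbach's lemma, it has a basis of unit vectors $b_l$ in which every coordinate of every $p$ is at most $\|p\|$ in absolute value. Put $s_i=\sum_l|b_l\cdot Y_i|$. Then $\sum_is_i\le N$ and $|p\cdot Y_i|\le s_i\|p\|$. By separation, $Y_i=\sum_je_jY_j$ for some coefficients with $|e_j|\le s_i$.

The vector with entries $s_i-e_j+\one[j=i]$ is balanced, and its $i$th entry is at least $1$. Dividing by that entry gives a point of the polyhedron $\{w\text{ balanced}:w_i=1\}$ whose other entries are at most $2s_i$. This point is a convex combination of vertices plus a nonnegative vector. Each vertex has at most $N$ nonzero entries besides the $i$th. Let $w^i$ be a vertex drawn with the weights of that combination.

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
Under the revenue rule, a truthful agent gets $0$. If a lie causes a trade $y$, she gets $\sum_jv_j(\theta_j,y_j)-\max W\le0$. The expected revenue is positive because $\FB>0$.

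Under the testing rule, an agent's payoff is the expected total true value plus the entropy. The lottery chosen for the truthful report maximizes this quantity. The maximum is $\ln\sum_{y\in\mathcal O}\exp\sum_jv_j(\theta_j,y_j)$, which is nonnegative since $0\in\mathcal O$.

Give the revenue rule a small probability and the testing rule a much smaller one. The mixture then satisfies all constraints of \eqref{eq:lp} and has gain at least $\OPT-\varepsilon$.

If $\theta_i\not\succeq\theta_i'$, some $y\in\mathcal O$ has a budget that $\theta_i'$ can meet and $\theta_i$ cannot. With positive probability the other agents can all meet their budgets in $y$, and the testing rule selects it. This lie therefore has payoff $-\infty$. (A sufficiently large finite fine would also deter it.)

Finally, the taxes \eqref{eq:tax} sum to zero, and they lower every interim tax by the same nonnegative constant. Thus (E2)--(E4) hold.

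\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Take optimal multipliers for \eqref{eq:lp}, and omit the agent's index. Let $\lambda(\theta,\theta')$ belong to the constraint that $\theta$ not imitate $\theta'$, with value $0$ if that constraint is absent. Let $\lambda(\theta,\bot)$ belong to participation and $\tau$ to the budget. The taxes are free variables, so their coefficients in the Lagrangian vanish:
\begin{equation}\label{eq:flow}
\lambda(\theta,\bot)+\sum_{\theta'}\lambda(\theta,\theta')=\tau f(\theta)+\sum_{\theta'}\lambda(\theta',\theta).
\end{equation}
Put $q=1/(1+\tau)$. Let $B$ have off-diagonal entries $B(\theta,\theta')=q\lambda(\theta',\theta)/f(\theta)$ and zero row sums. Then \eqref{eq:flow} gives $fB\le(1-q)f$.

For a fixed budget occurring in $\mathcal O$, the types that can meet it are closed under the transitions of $B$. On these types define $\varphi=(\mathrm{Id}-B)v$. Substituting \eqref{eq:flow} into the Lagrangian and using strong duality gives
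\begin{equation}\label{eq:dualvalue}
\Phi=q\cdot\OPT=\E\max_{y\in\mathcal O\text{ admissible at }\theta}\ \sum_i\varphi_i(\theta_i,y_i).
\end{equation}

Let $P=(\mathrm{Id}-B/2)^{-1}=\int_0^\infty e^{-u}e^{uB/2}\,du$. This matrix is stochastic, and it moves only upward in the transitive relation $\succeq$. Multiplying $f(\mathrm{Id}-B/2)\ge\frac{1+q}2f$ on the right by $P$ gives $f\ge\beta fP$. This proves (a). Also $P\varphi=2v-Pv=\psi$.

For (b), use fresh randomness to draw $\hat\theta_i$ from $P_i(z_i,\cdot)$ when $z_i\ne\bot$. The resulting subprobability law is at most $f_iP_i/2\le f_i$. When $z_i=\bot$, draw $\hat\theta_i$ from the normalized remainder of $f_i$. Then $\hat\theta$ has the prior distribution, and $y$ is admissible at $\hat\theta$. Since $\varphi_i(\cdot,0)=0$, we have $\E\psi_i(z_i,y_i)=\E\varphi_i(\hat\theta_i,y_i)$. Now \eqref{eq:dualvalue} gives \eqref{eq:dom}.

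\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}
(a) The allocation $Y$ remains available when $\theta_i$ is replaced by $\theta_i^t$. Also $W(\theta_A)\ge W(\theta_{A\setminus i})$. Hence
\[
(d_i^t)^+\le W(\theta_i^t,\theta_{A\setminus i})-W(\theta_{A\setminus i}).
\]
The type $\theta_i^t$ is independent of $\theta_{A\setminus i}$, and its law is $f_iP_i^t\le2^tf_i$. Lemma~\ref{lem:geo}(b) therefore gives $\E\sum_i(d_i^t)^+\le2^t(N+1)G$. The claim follows from $|d|=2d^+-d$ and $H(t)\ge-\Gamma$.

(b) Each $i\in A$ independently draws $T_i\in\{0,\dots,r-1\}$ with $\Pr[T_i=t]=2^{-t-1}/(1-2^{-r})\le2^{-t}$. Let $z_i=\theta_i^{T_i}$ for $i\in A$ and $z_i=\bot$ otherwise. The law of $z_i$ on $\Theta_i$ is at most $\rho rf_i\le f_i/2$. Apply \eqref{eq:dom} with $y=Y$. By \eqref{eq:step}, its left side telescopes to $G-H(r)/(1-2^{-r})$.

\subsection{Proof of Lemma~\ref{lem:large}}\label{app:large}
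In the reference experiment, declare each $i\in A$ \emph{advanced} independently with probability $\beta^t$. Let $z_i=\theta_i^t$ if she is advanced, $z_i=\theta_i$ for the other members of $A$, and $z_i=\bot$ outside $A$. The law of $z_i$ on $\Theta_i$ is at most $2\rho f_i\le f_i/2$. Choose $y=Y$ if some large agent is advanced, and $y=0$ otherwise.

Split each $\psi_i(z_i,y_i)$ into $v_i(\theta_i,y_i)$ and the excess over it. The first parts sum to $W(\theta_A)$ or to $0$, so their sum is nonnegative. The excess of the advanced large agents contributes exactly $\beta^t\,\E\sum_{i\text{ large}}F_i^t$.

Any other agent trades only if a different large agent is advanced. There are at most $8N/\zeta$ large agents, so this has conditional probability at most $8N\beta^t/\zeta\le\nu_t$. Thus \eqref{eq:dom} gives
\[
\beta^t\,\E\sum_{i\text{ large}}F_i^t\le\Phi+\nu_t\Big(\E\sum_i|F_i^0|+\beta^t\,\E\sum_i|F_i^t|\Big).
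\]
By Lemma~\ref{lem:start}(a), the last two expectations are at most $2\Lambda$ and $4\cdot2^t\Lambda$.

\subsection{Proof of Lemma~\ref{lem:small}}\label{app:small}
Fix $t\ge t_0$, use the parameters \eqref{eq:par}, and write $\nu=\nu_t$ and $\sigma=(1-\delta)/2$. We construct states and an allocation to which \eqref{eq:dom} applies.

\subsubsection{Clients and partners}
Draw $A$ as in the reference experiment. Independently make each member a \emph{client} with probability $\alpha$, and a \emph{partner} otherwise. A client $i$ draws her current type $\theta_i$ from $f_i$. A partner $j$ draws a \emph{history} $(\omega_0,\dots,\omega_k)$ of types, of random length, with probability
\begin{equation}\label{eq:hist}
b_j(\omega_0)\,\sigma^k\prod_{l<k}P_j(\omega_l,\omega_{l+1}),\qquad b_j=f_j-\sigma f_jP_j\ge0 .
\end{equation}
Her current type is $\omega_k$. Since $\sum_k\sigma^kb_jP_j^k=f_j$, this is a probability distribution, and
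\begin{equation}\label{eq:age}
\Pr[k\ge r,\ \omega_{k-r}=\theta,\ \omega_k=\theta']=\sigma^rf_j(\theta)P_j^r(\theta,\theta').
\end{equation}
In particular, the current type has law $f_j$.

Let $\mathcal G$ denote all the information drawn so far. Let $W^*$ be the value of $W$ at the current types of $A$. Then $W^*$ is determined by $\mathcal G$, and $\E W^*=G$.

\subsubsection{Simulated profiles}
Independently for each client $i$, build a profile $\tilde\theta_A$ and a set $R$ of partners as follows. Every client appears with her current type. Every partner $j$ draws an independent label $\ell$. It equals $*$ with probability $1-\alpha$, and each of $0,\dots,M-1$ with probability $\alpha/M$.
\begin{itemize}
\item If $\ell=*$, then $\tilde\theta_j=\omega_k$ and $j\notin R$.
\item If $\ell\le k$, then $\tilde\theta_j=\omega_\ell$ and $j\in R$.
\item If $\ell>k$, then $\tilde\theta_j$ is an independently drawn \emph{stand-in} type and $j\notin R$.
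\end{itemize}
By \eqref{eq:age}, the second case has joint probabilities
\begin{equation}\label{eq:usable}
\Pr[j\in R,\ \tilde\theta_j=\theta,\ \omega_k=\theta']\le\frac\alpha M\sum_{r\ge0}\sigma^rf_j(\theta)P_j^r(\theta,\theta').
\end{equation}
So it contributes at most $2\alpha f_j/M\le\alpha f_j$ to the law of $\tilde\theta_j$. Choose the law of the stand-in so that the last two cases together contribute exactly $\alpha f_j$. Then $(A,\tilde\theta_A)$ is distributed as in the reference experiment. Given $\mathcal G$, the pairs $(\tilde\theta_A,R)$ of different clients are independent and identically distributed.

\subsubsection{The allocation}
For client $i$, compute $Y$, $s_i$, $m_i$ and $F_i^t$ at her own simulated profile. If she is small there and $m_i(R)\ge\zeta$, she \emph{proposes} the side trade with weights $w^{i,R}$ when an independent coin of probability $\eta$ succeeds. Give the proposal the \emph{load} $2s_i/\zeta\le1/4$. By \eqref{eq:side}, the load bounds the weight of every partner and of the designer.

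Let $K$ be the total load of all proposals. Sizes sum to at most $N$ in each profile, and the simulations are identically distributed given $\mathcal G$. Hence
\begin{equation}\label{eq:load}
\E[K\mid\mathcal G]\le2N\eta/\zeta=\nu .
\end{equation}
Let $y$ be the sum of the proposed side trades if $K\le1/2$, and let $y=0$ otherwise. Convexity of $\mathcal C$ makes $y$ an allocation. It is admissible at the current types by \eqref{eq:conc}, because $\omega_k\succeq\omega_\ell$. Thus $y\in\mathcal O$.

For accounting, a side trade charges each participant $j$ the amount $w_j^{i,R}v_j(\tilde\theta_j,Y_j)$. By Lemma~\ref{lem:geo}(a), the charges of each side trade have a nonnegative sum. It therefore suffices to bound virtual utilities net of charges from below.

\subsubsection{The states}
In client $i$'s simulation, call $j$ \emph{good} if she is a partner with $k<M$ and $\ell\in\{*,k\}$. Let $J$ be the set of good agents. By \eqref{eq:age} and \eqref{eq:t0},
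\[
\Pr[k\ge M,\ \omega_k=\theta]\le(1-\delta)^Mf_j(\theta)\le\alpha f_j(\theta).
\]
So, given $A$ and $\tilde\theta_A$, each $j\in A\setminus\{i\}$ is good with probability at least $(1-\alpha)^3\ge1-3\alpha$. A union bound shows that the conditional mean of $m_i(J)$ is at least $1-3\alpha N=3/4$. Hence $m_i(J)\ge1/2$ with conditional probability at least $1/2$.

Now condition on $\mathcal H_i=(\mathcal G,\tilde\theta_A,J)$. A good agent has the same simulated type under both of her possible labels. The good agents therefore belong to $R$ independently, each with probability at least $\alpha/M$. If $m_i(J)\ge1/2$, the conditional mean of $m_i(R)$ is at least $2\zeta$. In that case $m_i(R)\ge\zeta$ with conditional probability at least $\zeta$.

Let $\mathcal E_i$ be the event that client $i$ is small, $m_i(J)\ge1/2$ and $F_i^t>0$. It is determined by $\mathcal H_i$. On this event she proposes with conditional probability at least $\eta\zeta=\beta^t$. Using independent coins, mark some of her proposals as \emph{advanced}, so that
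\[
\Pr[\,i\text{ makes an advanced proposal}\mid\mathcal H_i\,]=\beta^t\,\one_{\mathcal E_i}.
\]
Mark her other proposals as \emph{plain}. The marks do not affect $y$.

Given $\mathcal G$, the marks of different clients are independent, and the two marks have probabilities at most $\beta^t$ and $\eta$. Also mark some clients who make no proposal, so that these conditional probabilities become exactly $\beta^t$ and $\eta$. Such clients have budget $0$ and contribute nothing.

An advanced client draws $z_i$ afresh from $P_i^t(\theta_i,\cdot)$. A plain client or a partner has her current type as her state. Everyone else has state $\bot$. The states are independent, because the probabilities of the marks no longer depend on $\mathcal G$. Their laws on $\Theta_i$ are at most $2\rho f_i\le f_i/2$, so \eqref{eq:dom} applies.

\subsubsection{The clients' contribution}
Condition on $\mathcal G$ and on client $i$'s proposal. By \eqref{eq:load} and Markov's inequality, the other loads total at most $1/4$ with probability at least $1-4\nu\ge1/2$. In that case her proposal is executed. An executed advanced proposal has expected net virtual utility $F_i^t>0$. Agent $i\in A$ is a client with probability $\alpha$, and then $m_i(J)\ge1/2$ with probability at least $1/2$ given the simulated profile. So advanced proposals contribute at least
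\begin{equation}\label{eq:gain}
\frac\alpha4\,\beta^t\,\E\sum_{i\text{ small}}(F_i^t)^+ .
\end{equation}
Given the simulated profile, a plain proposal has probability at most $\eta$. Plain proposals therefore contribute at least $-\eta\,\E\sum_i|F_i^0|\ge-2\eta\Lambda\ge-\nu\Lambda$.

\subsubsection{A partner barely prefers her predecessor's outcome}
Fix a partner $j$. Index by $a$ the proposals in which she has positive weight $w_a$, so that $\sum_aw_a\le K$. Let $\kappa_a$ be the budget--charge pair $(Y_j,v_j(\tilde\theta_j,Y_j))$ from the corresponding simulation. Let $u(\cdot)$ be her current type's value for a pair, net of its charge. This function is concave and $u(0)=0$. Define
\[
\kappa=\sum_aw_a\kappa_a,\qquad D_j=\sum_aw_a|u(\kappa_a)|,\qquad\bar u_j=u\Big(\frac\kappa{1+K}\Big).
\]
Her net value for the outcome is $u_j=u(\kappa)$ if $K\le1/2$, and $u_j=0$ otherwise. By concavity,
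\begin{equation}\label{eq:pos}
\bar u_j+D_j/(1+K)\ge0 .
\end{equation}

If $k\ge1$, repeat the construction with the last entry of her history removed. Keep all labels, stand-ins, coins and other agents unchanged. Let $u_j^-$ be the net value of type $\omega_k$ for her outcome in this shortened construction. We claim that
\begin{equation}\label{eq:envy}
u_j^-\le u_j+\Delta_j,\qquad\text{where }\Delta_j=3K\bar u_j+3D_j .
\end{equation}
Note that $\Delta_j\ge0$ by \eqref{eq:pos}, also when $k=0$.

Simulations in which her label is at most $k-1$ are unchanged. In all other shortened simulations she lies outside $R$. Her shortened outcome is thus either $0$ or the part $\kappa^-$ of $\kappa$ with labels at most $k-1$. The remaining pairs have label $k$, so they satisfy $u(\kappa_a)=0$.

The pair $\kappa/(1+K)$ combines $\kappa^-$, with weight $1/(1+K)$, and these remaining pairs, with total weight at most $K/(1+K)$. Concavity gives $u(\kappa^-)\le(1+K)\bar u_j$. Together with \eqref{eq:pos}, this yields
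\begin{equation}\label{eq:old}
u_j^-\le(1+K)\bar u_j+D_j .
\end{equation}

If $K>1/2$, then $u_j=0$ and $1+K\le3K$, so \eqref{eq:pos} and \eqref{eq:old} give \eqref{eq:envy}. If $K\le1/2$, put $\gamma=K/(1+2K)\le1/4$. Then
\[
\kappa=(1-\gamma)\frac\kappa{1+K}+\gamma\cdot2\kappa,\qquad u(2\kappa)\ge-2D_j ,
\]
and so $u_j\ge(1-\gamma)\bar u_j-D_j/2$. Subtracting this from \eqref{eq:old} and using \eqref{eq:pos} gives
\[
u_j^--u_j\le(K+\gamma)\bar u_j+\tfrac32D_j
\le3K\Big(\bar u_j+\frac{D_j}{1+K}\Big)+\tfrac32D_j\le\Delta_j .
\]
This proves \eqref{eq:envy}.

\subsubsection{The partners' contribution}
All quantities indexed by $j$ are taken to be zero when $j$ is not a partner. The negative term of $\psi_j$ values her outcome with a type drawn one step further along the chain. By \eqref{eq:hist}, extending a history by that step and multiplying its probability by $\sigma$ gives exactly the histories with $k\ge1$. Her expected net virtual utility therefore equals
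\[
2\,\E u_j-\sigma^{-1}\,\E\big[\one[k\ge1]\,u_j^-\big].
\]
If $k=0$, every $u(\kappa_a)$ is zero, and so $u_j\ge0$. By \eqref{eq:envy}, the last expectation is thus at most $\E[u_j+\Delta_j]$. Hence the partners contribute at least
\begin{equation}\label{eq:partners}
-\frac{2\delta}{1-\delta}\,\E\sum_ju_j-\frac2{1-\delta}\,\E\sum_j\Delta_j .
\end{equation}

Consider two allocations: $y$, and the sum of all proposals divided by $1+K$. In both, the clients' net values at their current types and the total charge are nonnegative. Hence $\sum_ju_j\le W^*$ and $\sum_j\bar u_j\le W^*$. By \eqref{eq:load},
\[
\E\sum_ju_j\le G,\qquad\E\Big[K\sum_j\bar u_j\Big]\le\nu G .
\]

It remains to bound $D_j$. Partner $j$'s weight in client $i$'s proposal is at most $(2s_i/\zeta)\one[j\in R]$. Summing over clients as in \eqref{eq:load} reduces the bound to a single simulation. Then \eqref{eq:usable} and Lemma~\ref{lem:start}(a) give
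\begin{align*}
\E\sum_jD_j&\le\nu\,\E\sum_{j\in R}\big|v_j(\omega_k,Y_j)-v_j(\tilde\theta_j,Y_j)\big|\\
&\le\frac{\nu\alpha}M\sum_{r\ge0}\sigma^r\,\E\sum_{j\in A}|d_j^r|
\le\frac{\nu\alpha}{M\delta}\,\Lambda\le\nu\Lambda .
\end{align*}
Since $\delta\le1/2$ and $G\le\Lambda/4$, expression \eqref{eq:partners} is at least $-4\delta G-15\nu\Lambda$.

Adding this bound, \eqref{eq:gain} and the bound for plain proposals, we obtain from \eqref{eq:dom}
\[
\frac\alpha4\,\beta^t\,\E\sum_{i\text{ small}}F_i^t\le\Phi+4\delta G+16\nu\Lambda .
\]
Since $\alpha=1/(12N)$ and $\delta=t^{-2}$, this is the lemma.

\end{document}
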